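\documentclass[leqno,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\bproj}[1]{\overleftarrow{P}_{\!#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dom}{\operatorname{dom}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\title{The reverse Bregman length\\ of the shrinking projection method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
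\noindent
Convergent trajectories of the shrinking Bregman projection method satisfy
$\sum_n D(x_{n+1},x_n)<+\infty$. We ask what happens when the arguments of
$D$ are exchanged. The reversed series can diverge, even for a piecewise
polynomial kernel in the plane. Its terms nevertheless obey a weak-type
inequality for every kernel. In dimension $d\geq2$, the worst case of the
$N$th partial sum, relative to the Bregman diameter of the trajectory, is
$d^{3/2}\ln(1+N/d^{3/2})$ up to absolute constants. The examples come from
Farey fractions and mutually unbiased bases.
\end{abstract}

\section{Introduction}

Bauschke, Chen and Wang \cite{BCW} approximate the Bregman nearest fixed
point of a quasi Bregman nonexpansive mapping by projecting the starting
point onto a decreasing sequence of convex sets; see \cite{TTK,RS,BCW0} for
earlier methods of this kind. They prove that the trajectory has finite
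Bregman length, meaning that $\sum_n D(x_{n+1},x_n)<+\infty$. Since $D$ is
not symmetric, a trajectory has a second length, with partial sums
\[
R_N:=\sum_{n=0}^{N-1}D(x_n,x_{n+1}).
\]
We call $R_\infty$ the \emph{reverse length}. It is the Bregman length, with
respect to $f^*$, of the dual trajectory $(\nabla f(x_n))_\nnn$, where $f$
is the kernel of $D$. It is finite exactly when the symmetrized length
$\sum_n\scal{\nabla f(x_{n+1})-\nabla f(x_n)}{x_{n+1}-x_n}$ is finite.
Must it be finite, and if not, how fast can $R_N$ grow?

The answer is immediate if $D(x,y)\leq cD(y,x)$ on bounded sets. This
condition is measured by the symmetry coefficient of Bauschke, Bolte and
Teboulle \cite{BBT}, and it was studied by Kindermann \cite{K} and by Nilsson
and Giselsson \cite{NG}. We know of no earlier estimate of $R_N$ that does
without it. We determine the worst case over all kernels, simultaneously in
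$N$ and in the dimension $d$.

Section~\ref{s:setting} fixes the setting. In Section~\ref{s:weak}, we show
that the reversed steps always lie in weak $\ell^1$, and that
$R_N=o(\ln N)$. Section~\ref{s:build} provides tools for constructing
trajectories. Section~\ref{s:sharp} contains the sharp growth law
(Theorem~\ref{t:main}), a planar example showing that $o(\ln N)$ cannot be
improved, and a characterization of the separable kernels whose reverse
lengths are locally uniformly bounded. In Section~\ref{s:sub}, we show that
infinite reverse length also occurs for Bregman subgradient projectors.

\section{Setting, terminology and known results}\label{s:setting}

\subsection{Kernels}

In what follows, $X$ is a Euclidean space of dimension $d\geq1$ and, as in
\cite{BCW},
\[
\boxed{\ \text{$f\colon X\to\RR$ is differentiable and strictly convex, and
$\dom f^*$ is open.}\ }
\]
We call such a function a \emph{kernel}. Its gradient is a homeomorphism
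from $X$ onto $\dom f^*$ with inverse $\nabla f^*$
\cite[Theorem~26.5]{R70}. The Bregman distance $D=D_f$ is
\begin{equation}\label{e:D}
D(x,y):=f(x)-f(y)-\scal{\nabla f(y)}{x-y}
=f(x)-\scal{x}{\nabla f(y)}+f^*(\nabla f(y)).
\end{equation}
It is continuous and satisfies the three-point identity
\begin{equation}\label{e:three}
D(z,x)=D(z,y)+D(y,x)+\scal{\nabla f(y)-\nabla f(x)}{z-y}.
\end{equation}
For a nonempty closed convex set $C$, let $\bproj{C}x$ be the minimizer of
$D(\cdot,x)$ over $C$.

\begin{fact}\label{f:basic}
(See \cite[Fact~2.3, Lemmas~2.4 and~2.6]{BCW}.)
\begin{enumerate}
\item $y=\bproj{C}x$ if and only if $y\in C$ and
$\scal{\nabla f(y)-\nabla f(x)}{z-y}\geq0$ for all $z\in C$.
\item If $D(z,y_n)\to0$, then $y_n\to z$.
\end{enumerate}
\end{fact}

\subsection{Trajectories}

A mapping $T\colon X\to X$ is \emph{quasi Bregman nonexpansive (QBNE)} if
$D(z,Tx)\leq D(z,x)$ for all $z\in\Fix T$ and $x\in X$. It is
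\emph{fixed-point closed} if $z_n\to z$ and $z_n-Tz_n\to0$ imply
$z\in\Fix T$; continuous mappings have this property. Put
$H(x,y):=\{z\in X\mid D(z,y)\leq D(z,x)\}$.

\begin{definition}[trajectory]
Let $T$ be QBNE and fixed-point closed, let $C_0$ be closed and convex with
$\varnothing\neq\Fix T\subseteq C_0$, and let $x_0\in X$. The sequence given by
\[
(\forall\nnn)\quad C_{n+1}:=C_n\cap H(x_n,Tx_n),\qquad
x_{n+1}:=\bproj{C_{n+1}}x_0
\]
is a \emph{trajectory} of $T$. Its \emph{Bregman diameter} is
$\Gamma:=\sup_{m,n}D(x_m,x_n)$.
\end{definition}

\begin{fact}\label{f:traj}
(See \cite[Proposition~3.3 and Theorem~4.3]{BCW}.)
Every trajectory is well defined, converges to $\bproj{\Fix T}x_0$, and
satisfies
\begin{equation}\label{e:out}
(\forall m\leq n)\quad \scal{\nabla f(x_m)-\nabla f(x_0)}{x_n-x_m}\geq0.
\end{equation}
\end{fact}

In particular, $\Gamma<+\infty$. We write $\bar x:=\lim x_n$ and
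$t_n:=D(x_n,x_0)$. By \eqref{e:three}, condition \eqref{e:out} is
equivalent to
\begin{equation}\label{e:time}
(\forall m\leq n)\quad D(x_n,x_m)\leq t_n-t_m.
\end{equation}
Hence $\sum_nD(x_{n+1},x_n)\leq D(\bar x,x_0)\leq\Gamma$.

\begin{remark}
If $d=1$, then trajectories are monotone by \eqref{e:out}, and
\eqref{e:three} gives $D(x_0,x_n)+D(x_n,x_{n+1})\leq D(x_0,x_{n+1})$.
Thus $R_\infty\leq\Gamma$ on the real line.
\end{remark}

\section{A weak-type inequality for the reversed steps}\label{s:weak}

By \eqref{e:D}, every matrix of Bregman distances has rank at most $d+2$.
Inequality \eqref{e:time} controls one triangle of such a matrix, while the
reversed steps lie just outside that triangle. The next lemma connects the
two. It is related to the rank bounds for perturbed identity matrices
\cite{Alon} and perturbed triangular matrices \cite{Tri}. Our proof borrows
the discounted determinant potential used for linear bandits \cite{APS,RVC}.

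\begin{lemma}\label{l:rank}
Let $A\in\RR^{N\times N}$ have rank $r$ and entries in $[-1,1]$. Let
$0\leq\tau_1\leq\dots\leq\tau_N\leq1$, and suppose that
$|A_{ij}|\leq\tau_i-\tau_j$ whenever $j<i$. Then
$\min_i|A_{ii}|\leq18\,r^{3/2}/N$.
\end{lemma}

\begin{proof}
We may assume that $\varepsilon:=\min_i|A_{ii}|>0$. Write
$A_{ij}=\scal{\xi_i}{\zeta_j}$ with $\xi_i,\zeta_j\in\RR^r$. The $\zeta_j$
span $\RR^r$, so $S:=N^{-1}\sum_j\zeta_j\zeta_j^\top$ is positive definite.
Moreover, $\scal{\xi_i}{S\xi_i}\leq1$. Set $\mu:=r^3/N^2$,
$s_i:=(N\tau_i+i)/r$, and
\[
V_i:=\mu S+\sum_{j<i}e^{s_j-s_i}\zeta_j\zeta_j^\top,\qquad
W_i:=V_i+\zeta_i\zeta_i^\top .
\]
For $j<i$, we have $s_i-s_j\geq(i-j)/r$ and $|A_{ij}|\leq(r/N)(s_i-s_j)$.
Since $s^2e^{-s}\leq16e^{-2}e^{-s/2}$ for $s\geq0$,
\[
\scal{\xi_i}{V_i\xi_i}
\leq\mu+\frac{16r^2}{e^2N^2}\sum_{k\geq1}e^{-k/(2r)}
\leq(1+32e^{-2})\mu\leq5.4\mu .
\]
Cauchy--Schwarz gives
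$\varepsilon^2\leq\scal{\xi_i}{V_i\xi_i}\scal{\zeta_i}{V_i^{-1}\zeta_i}$, and so
\begin{equation}\label{e:det}
\frac{\det W_i}{\det V_i}=1+\scal{\zeta_i}{V_i^{-1}\zeta_i}
\geq1+\frac{\varepsilon^2}{5.4\mu}.
\end{equation}
In the positive semidefinite order, $W_i\preceq e^{s_{i+1}-s_i}V_{i+1}$ for
$i<N$, and
\[
W_N\preceq(\mu+N)S=\big(1+(N/r)^3\big)V_1\preceq e^{2N/r}V_1 .
\]
The product over $i$ of the left sides of \eqref{e:det} is therefore at most
$e^{r(s_N-s_1)+2N}\leq e^{4N}$. Hence
$\varepsilon^2\leq5.4e^4\mu\leq18^2\mu$.
\end{proof}

\begin{theorem}[weak-type inequality]\label{t:weak}
Set $c_d:=18(d+2)^{3/2}$. For every kernel and every trajectory, the
following hold:
\begin{enumerate}
\item $\#\{\nnn\mid D(x_n,x_{n+1})\geq\varepsilon\}\leq c_d\Gamma/\varepsilon$
for every $\varepsilon>0$.
\item $R_N\leq2c_d\Gamma\ln(1+N/c_d)$ for every $N\geq1$.
\item $R_N/\ln N\to0$, and $\sum_nD(x_n,x_{n+1})^p<+\infty$ for every $p>1$.
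\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Gamma_m:=\max\{D(\bar x,x_0)-t_m,\ \sup_{k,n\geq m}D(x_k,x_n)\}$.
Then $\Gamma_0=\Gamma$ and $\Gamma_m\to0$. Suppose that
$m\leq n_1<\dots<n_k$ and that $D(x_{n_i},x_{n_i+1})\geq\varepsilon>0$ for
all $i$. Define
\[
A_{ij}:=D(x_{n_i},x_{n_j+1})/\Gamma_m\in[0,1],\qquad
\tau_i:=(t_{n_i}-t_m)/\Gamma_m\in[0,1].
\]
If $j<i$, then $n_j+1\leq n_i$, and \eqref{e:time} gives
$A_{ij}\leq\tau_i-\tau_j$. As $A$ has rank at most $d+2$,
Lemma~\ref{l:rank} yields $k\varepsilon\leq c_d\Gamma_m$. For $m=0$ this
is (i).

It follows that the $k$th largest reversed step with index at least $m$ is
at most $\Gamma_m\min\{1,c_d/k\}\leq2c_d\Gamma_m/(c_d+k)$. Thus the $p$th
powers are summable, and
\[
R_N\leq R_m+2c_d\Gamma_m\ln(1+N/c_d).
\]
Take $m=0$ to get (ii). Divide by $\ln N$, and let first $N$ and then $m$
tend to infinity, to complete (iii).
\end{proof}

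The proof uses only \eqref{e:time} and convergence. It thus covers every
convergent sequence of Bregman projections of $x_0$ onto decreasing closed
convex subsets of $X$.

\section{Constructing trajectories}\label{s:build}

\subsection{Which sequences are trajectories?}

\begin{proposition}[realization]\label{p:real}
Suppose that $x_n\to\bar x$, that \eqref{e:out} holds, and that
$x_{n+1}\neq x_n$ whenever $x_n\neq\bar x$. Then $(x_n)_\nnn$ is a
trajectory, with $C_0=X$, of a continuous QBNE mapping $T$ such that
$\Fix T=\{\bar x\}$.
\end{proposition}

\begin{proof}
Let $I:=\{n\mid x_n\neq\bar x\}$. By \eqref{e:time}, the sequence is constant
once it reaches $\bar x$, and $t_n<t_{n+1}$ for $n\in I$. For $n\in I$, set
\begin{equation}\label{e:G}
v_n:=\nabla f(x_{n+1})-\nabla f(x_0),\qquad
G_n(z):=\scal{v_n}{x_{n+1}-z},\qquad \delta_n:=G_n(x_n).
\end{equation}
Then $\delta_n=t_{n+1}-t_n+D(x_n,x_{n+1})>0$ by \eqref{e:three}. On the open
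interval of those $\lambda$ for which $\nabla f(x_n)+\lambda v_n\in\dom f^*$,
define
\begin{equation}\label{e:y}
y_n(\lambda):=\nabla f^*\big(\nabla f(x_n)+\lambda v_n\big),\qquad
E_n(\lambda):=D(x_{n+1},x_n)-D(x_{n+1},y_n(\lambda)).
\end{equation}
By \eqref{e:D}, $E_n$ is concave, with $E_n(0)=0$ and $E_n'(0)=\delta_n$.
It tends to $-\infty$ at the right end of the interval, because $f^*$ is
lower semicontinuous and supercoercive and has open domain. So $E_n$ has a
zero $\lambda>0$. Put $z_n:=y_n(\lambda)\neq x_n$. The affine function
$D(\cdot,z_n)-D(\cdot,x_n)$ has gradient $-\lambda v_n$ and vanishes at
$x_{n+1}$, whence $H(x_n,z_n)=\{G_n\leq0\}$. By \eqref{e:out}, this halfspace
contains $\bar x$ and all $x_k$ with $k>n$. Fact~\ref{f:basic}(i) now gives
\begin{equation}\label{e:run}
(\forall n\in I)\quad
x_{n+1}=\bproj{\{G_0\leq0\}\cap\dots\cap\{G_n\leq0\}}\,x_0 .
\end{equation}

It remains to find $T$ with $Tx_n=z_n$ for $n\in I$. The points $x_n$,
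$n\in I$, are distinct and can accumulate only at $\bar x$. Choose pairwise
disjoint closed balls $U_n\not\ni\bar x$ with centres $x_n$ and radii
$r_n>0$. For $x\in U_n$, set
\[
\chi(x):=\Big(1-\frac{\|x-x_n\|}{r_n}\Big)
\min\Big\{1,\frac{D(\bar x,x)}{D(\bar x,x_n)}\Big\},\qquad
Tx:=\nabla f^*\big((1-\chi(x))\nabla f(\bar x)+\chi(x)\nabla f(z_n)\big).
\]
Outside the balls, set $Tx:=\bar x$. Since $D(\bar x,\nabla f^*(\cdot))$ is
convex, every $x\in U_n$ satisfies
\[
D(\bar x,Tx)\leq\chi(x)D(\bar x,z_n)\leq\chi(x)D(\bar x,x_n)\leq D(\bar x,x),
\]
and the last inequality is strict unless $x=x_n$. Hence $\Fix T=\{\bar x\}$
and $T$ is QBNE. It is continuous at $\bar x$ by Fact~\ref{f:basic}(ii), and
elsewhere because the family $(U_n)$ is locally finite there.
\end{proof}

When we apply Proposition~\ref{p:real} to a finite sequence, its last term
is understood to be repeated forever.

\subsection{A pattern of Farey fractions}

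Distinct reduced fractions satisfy $|p/q-p'/q'|\geq1/(qq')$, whereas the sum
of $1/q^2$ over the reduced fractions in $(0,1]$ diverges. In geometric
terms, the Ford circles \cite{Ford} do not overlap, yet their diameters are
not summable. This will produce the logarithm. To produce the factor
$d^{3/2}$, we attach an orthonormal basis to each fraction according to its
residue modulo a prime.

Let $\ell$ be an odd prime. The space $\mathbb C^\ell$ has $\ell+1$
\emph{mutually unbiased} orthonormal bases: the inner product of two vectors
from different bases has modulus $\ell^{-1/2}$ \cite{Iv,WF}. Index the bases
by the points $c$ of the projective line over $\mathbb Z/\ell\mathbb Z$, which
we call \emph{colours}, and write them as
$(e_{c,w})_{w\in\mathbb Z/\ell\mathbb Z}$. Let $\mathbf 1_c$ be the unit
vectors of $\RR^{\ell+1}$, and let $\mathbf 1$ be their sum. In the real
Euclidean space $\mathbb C^\ell\times\RR^{\ell+1}$, of dimension $3\ell+1$, set
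\[
\alpha_{c,w}:=(\sqrt\ell\,e_{c,w},\mathbf 1_c),\qquad
\beta_{c,w}:=\tfrac12(e_{c,w},\mathbf 1-\mathbf 1_c).
\]
We also allow $\ell=1$. In that case the space is $\RR$, there is one colour,
and $\alpha:=1$, $\beta:=\frac12$. In all cases,
\begin{equation}\label{e:mub}
\scal{\alpha_{c,w}}{\beta_{c',w'}}\
\begin{cases}
=\sqrt\ell/2,&\text{if $c=c'$ and $w=w'$;}\\
=0,&\text{if $c=c'$ and $w\neq w'$;}\\
\in[0,1],&\text{if $c\neq c'$.}
\end{cases}
\end{equation}

\begin{lemma}\label{l:farey}
Let $M\geq1$ be an integer and set $L:=\ell^{3/2}$. There are numbers
$0\leq\tau_1\leq\dots\leq\tau_M\leq1$ and vectors $a_1,\dots,a_M$ and
$b_1,\dots,b_M$, of the respective forms $\alpha_{c,w}/q$ and $\beta_{c,w}/q$
with $q\geq1$, such that:
\begin{enumerate}
\item $0\leq\scal{a_i}{b_j}\leq1$ for all $i,j$, and
$\scal{a_i}{b_j}\leq|\tau_i-\tau_j|$ for $i\neq j$.
\item $\scal{a_i}{b_i}\geq1/(72M)$ for all $i$, and
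$\sum_i\scal{a_i}{b_i}\geq\frac{L}{72}\ln(1+M/L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi(Q)$ be the number of reduced fractions in $(0,1]$ with denominator
at most $Q$. There are $2\Phi(Q)-1$ coprime pairs in $\{1,\dots,Q\}^2$, and
this number is at least $Q^2(1-\sum_{p\text{ prime}}p^{-2})\geq Q^2/2$. Thus
$Q^2/4\leq\Phi(Q)\leq Q^2$. List the reduced fractions by increasing
denominator. The denominator $q$ of the $\nu$th one satisfies
$\Phi(q-1)<\nu\leq\Phi(q)$, and so $\nu\leq q^2\leq9\nu$.

For $1\leq i\leq M$, let $\tau_i=p_i/q_i$ be the fraction in position
$\lceil i/\ell\rceil+\lfloor\sqrt\ell\rfloor$. Then
\begin{equation}\label{e:q}
\sqrt\ell\leq q_i^2\leq18(i+L)/\ell .
\end{equation}
Let $c_i$ be the colour $[p_i:q_i]$ modulo $\ell$, let $w_i$ be the residue of
$i$, and put $a_i:=\alpha_{c_i,w_i}/q_i$ and $b_i:=\beta_{c_i,w_i}/q_i$.
Assertions (i) and (ii) are invariant under relabelling, so we may sort the
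$\tau_i$ after proving them.

(i): The first assertion follows from \eqref{e:mub} and \eqref{e:q}. Let
$i\neq j$. If $\tau_i=\tau_j$, then $c_i=c_j$ and $w_i\neq w_j$, so
$\scal{a_i}{b_j}=0$. Otherwise, $q_iq_j|\tau_i-\tau_j|=|p_iq_j-p_jq_i|$ is a
positive integer, and it is divisible by $\ell$ if $c_i=c_j$. Now use
\eqref{e:mub}.

(ii): By \eqref{e:q}, $\scal{a_i}{b_i}=\sqrt\ell/(2q_i^2)\geq L/(36(i+L))$.
Both claims follow, because $L\geq1$ and
$1/(i+L)\geq\frac12\int_{i-1}^i(s+L)^{-1}\,ds$.
\end{proof}

\subsection{Copies of the pattern}

With the data of Lemma~\ref{l:farey}, define $B\in\RR^{2M\times2M}$ by
$B_{2i-1,2j}:=\scal{a_i}{b_j}$, all other entries being $0$.

\begin{definition}
Let $\phi$ be a kernel on a Euclidean space $Y$. Points
$u_0,u_1,\dots,u_{2M}\in Y$ form a \emph{copy of the pattern at scale}
$\gamma>0$ if, for $1\leq m,n\leq2M$,
\[
D_\phi(u_n,u_0)\leq\frac{\gamma}{300M}\quad\text{and}\quad
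\big|\scal{\nabla\phi(u_m)-\nabla\phi(u_0)}{u_m-u_n}-\gamma B_{nm}\big|
\leq\frac{\gamma}{300M}.
\]
\end{definition}

\begin{lemma}\label{l:copy}
Given such a copy, extend $(u_n)_{n\geq1}$ with period $2M$. There are numbers
$0<\theta_1<\theta_2<\cdots$ such that
\begin{equation}\label{e:clock}
(\forall\,1\leq m<n)\quad
\scal{\nabla\phi(u_m)-\nabla\phi(u_0)}{u_m-u_n}\leq\gamma(\theta_n-\theta_m)
\end{equation}
and, for every integer $J\geq1$,
\begin{equation}\label{e:gain}
\theta_{2MJ}\leq4J-2\quad\text{and}\quad
\sum_{n=1}^{2MJ-1}D_\phi(u_n,u_{n+1})\geq\frac{J\gamma L}{144}\ln(1+M/L).
\end{equation}
\end{lemma}

\begin{proof}
Set $\theta_n:=\tau_{\lceil n/2\rceil}+n/(2M)\in(0,2]$ for $1\leq n\leq2M$,
and $\theta_{n+2M}:=\theta_n+4$. If $m<n\leq2M$, then
$B_{nm}\leq\theta_n-\theta_m-1/(2M)$ by Lemma~\ref{l:farey}(i). This gives
\eqref{e:clock} within each period. For indices in different periods, the
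left side of \eqref{e:clock} is at most $2\gamma$ and the right side is at
least $2\gamma$. Finally, \eqref{e:three} and Lemma~\ref{l:farey}(ii) give
\[
D_\phi(u_{2i-1},u_{2i})\geq\gamma\scal{a_i}{b_i}-\frac{2\gamma}{300M}
\geq\frac\gamma2\scal{a_i}{b_i}.
\]
Summing over $i$ and over the $J$ periods proves \eqref{e:gain}.
\end{proof}

\section{The growth of the reverse length}\label{s:sharp}

\subsection{The worst case in each dimension}

Let $d\geq2$. If $d\leq10$, take $\ell=1$. Otherwise let $\ell$ be the
largest odd prime with $3\ell+2\leq d$. By Bertrand's postulate,
$\ell\leq d\leq10\ell$, and so $L\leq d^{3/2}\leq32L$. Regard the vectors
$\alpha_{c,w}$ and $\beta_{c,w}$ as elements of $\RR^{d-1}$. Let $K$ be the
convex cone generated by the $\beta_{c,w}$, let $P_K$ be the Euclidean
projector onto $K$, and define, on $\RR^{d-1}\times\RR$,
\[
\boxed{\ f_d(u,h):=\phi(u)+\tfrac12h^2,\quad\text{where}\quad
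\phi(u):=\tfrac12\|P_Ku\|^2+\tfrac14\|u\|^4.\ }
\]
By Moreau's decomposition, $\|P_Ku\|$ is the distance from $u$ to the polar
cone of $K$. Hence $f_d$ is a supercoercive kernel, and
$\nabla\phi(u)=P_Ku+\|u\|^2u$. In the plane,
\[
f_2(u,h)=\tfrac12\max\{u,0\}^2+\tfrac14u^4+\tfrac12h^2 .
\]

\begin{lemma}\label{l:fd}
There is $\sigma_d\in(0,1]$ such that, for all $M\geq1$ and
$0<\sigma\leq\sigma_d/M$, the points
\[
u_0:=0,\qquad u_{2i-1}:=-\sigma a_i,\qquad u_{2i}:=\sigma^2b_i
\]
form a copy of the pattern at scale $\sigma^3$, and
$D_\phi(u_n,u_m)\leq2\sigma^3$ for $0\leq m,n\leq2M$.
\end{lemma}

\begin{proof}
We have $P_Kb_i=b_i$ and, by \eqref{e:mub}, $P_K(-a_i)=0$. With constants
depending only on $d$,
\[
\phi(u_n)=O(\sigma^4),\qquad\nabla\phi(u_{2i-1})=O(\sigma^3),\qquad
\nabla\phi(u_{2i})=\sigma^2b_i+O(\sigma^6).
\]
Thus $\scal{\nabla\phi(u_m)}{u_n}=-\sigma^3B_{nm}+O(\sigma^4)$ for
$m,n\geq1$. Since $B_{mm}=0$, $B_{nm}\leq1$, $\phi(0)=0$ and
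$\nabla\phi(0)=0$, all assertions hold once $\sigma M$ is small enough.
\end{proof}

\begin{theorem}[sharp growth law]\label{t:main}
For all $d\geq2$ and $N\geq1$,
\[
10^{-5}\,d^{3/2}\ln\Big(1+\frac{N}{d^{3/2}}\Big)
\ \leq\ \sup\frac{R_N}{\Gamma}\ \leq\
102\,d^{3/2}\ln\Big(1+\frac{N}{d^{3/2}}\Big),
\]
where the supremum is over all kernels on $\RR^d$ and all nonconstant
trajectories. The lower bound already holds for the single kernel $f_d$ and
continuous mappings $T$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{t:weak}(ii), since
$d^{3/2}\leq c_d\leq51d^{3/2}$.

For the lower bound with $N=1$, apply Proposition~\ref{p:real} to
$x_0=(0,0)$ and $x_1=(0,1)$; here $R_1=\Gamma$. For $N\geq2$, let
$M:=\lfloor N/2\rfloor\geq N/3$. Take $u_n$ from Lemma~\ref{l:fd} and
$\theta_n$ from Lemma~\ref{l:copy}, and set
\[
x_0:=(0,0),\qquad x_n:=(u_n,h_n),\qquad
h_n:=\sigma^{3/2}(1+\theta_n)\qquad(1\leq n\leq2M).
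\]
For $1\leq m<n$, we have $h_m(h_n-h_m)\geq\sigma^3(\theta_n-\theta_m)$, so
\eqref{e:clock} implies \eqref{e:out}. By Proposition~\ref{p:real}, these
points form a trajectory of a continuous mapping. Its Bregman diameter
satisfies $\Gamma\leq2\sigma^3+\frac92\sigma^3\leq7\sigma^3$. By
\eqref{e:gain} with $J=1$,
\[
\frac{R_N}{\Gamma}\geq\frac{L}{7\cdot144}\ln(1+M/L)
\geq\frac{d^{3/2}}{7\cdot144\cdot32\cdot3}\ln(1+N/d^{3/2}),
\]
and the last denominator is less than $10^5$.
\end{proof}

In particular, the order $d^{3/2}$ of the constant in
Theorem~\ref{t:weak}(i) is optimal.

\subsection{Infinite reverse length in the plane}

\begin{theorem}[divergence]\label{t:inf}
Let $(\rho_N)_{N\geq1}$ be positive with $\rho_N\to0$. For the kernel $f_2$,
some continuous QBNE mapping has a trajectory with
\[
\limsup_{N\to+\infty}\frac{R_N}{\rho_N\ln N}=+\infty .
\]
The choice $\rho_N=1/\ln(N+1)$ gives $R_\infty=+\infty$.
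\end{theorem}

\begin{proof}
Here $\ell=L=1$. Choose powers of two $M_1<M_2<\cdots$ such that
$M_j\geq\max\{2^j,1/\sigma_2\}$ and $\rho_N\leq4^{-j}$ for all $N\geq M_j$.
Put $J_j:=2^{-j}M_j^6$ and $H_j:=7-12\cdot2^{-j}$. \emph{Stage $j$} consists
of the points
\[
\big(u_n,\ H_j+M_j^{-6}\theta_n\big),\qquad1\leq n\leq2M_jJ_j,
\]
where $u_n$ and $\theta_n$ come from Lemmas~\ref{l:fd} and~\ref{l:copy} with
$M=M_j$ and $\sigma=M_j^{-2}$. Start from $x_0:=(0,0)$, concatenate the
stages, and rename the resulting points $x_n=(u_n,h_n)$. In stage $j$,
\[
|u_n|\leq M_j^{-2},\qquad|\phi'(u_n)|\leq1,\qquad
H_j<h_n<H_j+4\cdot2^{-j}=H_{j+1}-2\cdot2^{-j}.
\]
Hence $(h_n)$ increases strictly and $x_n\to(0,7)$.

We claim that $\phi'(u_m)(u_m-u_n)\leq h_n-h_m$ for $1\leq m<n$. Within one
stage, this is \eqref{e:clock}. If $m$ lies in stage $j$ and $n$ in a later
stage, then the left side is at most $2M_j^{-2}\leq2\cdot2^{-j}$, which
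suffices. Consequently,
\begin{equation}\label{e:strict}
(\forall\,1\leq m<n)\quad
\scal{\nabla f_2(x_m)-\nabla f_2(x_0)}{x_n-x_m}\geq(h_m-1)(h_n-h_m)>0,
\end{equation}
and Proposition~\ref{p:real} applies. The last index $N_j$ of stage $j$
satisfies $M_j\leq N_j\leq2M_j^7\leq M_j^8$. By \eqref{e:gain},
\[
R_{N_j}\geq\frac{2^{-j}}{144}\ln M_j
\geq\frac{2^{j}}{1152}\,\rho_{N_j}\ln N_j.\qedhere
\]
\end{proof}

\subsection{Separable kernels}

The pattern can be copied into every kernel whose asymmetry is unbounded on
some bounded set. For separable kernels, this shows that pointwise
comparison is necessary for a locally uniform bound on the reverse length.

\begin{theorem}[characterization]\label{t:sep}
Let $\phi$ and $\psi$ be arbitrary kernels on nonzero Euclidean spaces $Y$ and
$Z$, and let $f(u,v):=\phi(u)+\psi(v)$ on $X=Y\times Z$. Then the following
are equivalent:
\begin{enumerate}
\item For every bounded $U\subseteq X$, there is $c>0$ with
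$D(x,y)\leq cD(y,x)$ for all $x,y\in U$.
\item For every bounded $U\subseteq X$, the trajectories contained in $U$ have
uniformly bounded reverse lengths.
\end{enumerate}
\end{theorem}

\begin{proof}
``(i)$\Rightarrow$(ii)'': By \eqref{e:time},
$R_\infty\leq c\sup_{U\times U}D$.

``(ii)$\Rightarrow$(i)'': Suppose that (i) fails. Then it fails for one
summand, say for $\phi$ on a ball $V\subseteq Y$. Fix $M$ and use the pattern
with $\ell=1$, so that $a_i,b_i\in(0,1]$. For every $\eta>0$, there are
distinct $y,z\in V$ such that
\[
D_\phi(z,y)\leq\eta\gamma,\quad\text{where}\quad
\gamma:=D_\phi(y,z)+D_\phi(z,y)\leq\gamma_V:=2\sup_{V\times V}D_\phi .
\]
For $\lambda\in[0,1]$, put $u(\lambda):=z+\lambda(y-z)$ and
$\pi(\lambda):=\gamma^{-1}\scal{\nabla\phi(u(\lambda))-\nabla\phi(y)}{z-y}$.
The function $\pi$ decreases continuously and strictly from $1$ to $0$, and
\[
D_\phi(u(\lambda),y)=\gamma\int_\lambda^1\pi\leq D_\phi(z,y)\leq\eta\gamma .
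\]
In particular, $\lambda\pi(\lambda)\leq\int_0^1\pi\leq\eta$. Set
$\lambda_{2i-1}:=a_i$, $\lambda_{2i}:=\pi^{-1}(b_i)$, $u_n:=u(\lambda_n)$ and
$u_0:=y$. Then $\pi(\lambda_{2i-1})\leq\eta/a_i$ and
$\lambda_{2i}\leq\eta/b_i$. Therefore
\[
\scal{\nabla\phi(u_m)-\nabla\phi(u_0)}{u_m-u_n}
=\gamma\pi(\lambda_m)(\lambda_n-\lambda_m)=\gamma\big(B_{nm}+O(\eta)\big),
\]
with a constant depending only on $M$. For small $\eta$, we thus have a copy
of the pattern at scale $\gamma$.

Fix $e\in Z\smallsetminus\{0\}$, and let
$\kappa:=\scal{\nabla\psi(e)-\nabla\psi(0)}{e}>0$ and
$J:=\lceil1/\gamma\rceil$. In the notation of Lemma~\ref{l:copy}, set
\[
x_0:=(u_0,0),\qquad x_n:=\big(u_n,(1+\gamma\theta_n/\kappa)e\big)
\qquad(1\leq n\leq2MJ).
\]
Since $\scal{\nabla\psi(he)-\nabla\psi(0)}{e}\geq\kappa$ for $h\geq1$,
\eqref{e:clock} implies \eqref{e:out}. So these points form a trajectory by
Proposition~\ref{p:real}. It lies in a bounded set independent of $M$, because
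$\gamma\theta_n\leq4(1+\gamma_V)$. Its reverse length is at least
$\ln(1+M)/144$ by \eqref{e:gain}. Hence (ii) fails.
\end{proof}

\section{Realization by Bregman subgradient projectors}\label{s:sub}

Let $g$ be a real-valued convex function with $\{g\leq0\}\neq\varnothing$,
and let $s$ be a selection of $\partial g$. The \emph{Bregman subgradient
projector} $Q_s$ sends $x$ to its Bregman projection onto
$\{z\mid g(x)+\scal{s(x)}{z-x}\leq0\}$. It is QBNE and fixed-point closed,
with fixed point set $\{g\leq0\}$ \cite[Lemmas~4.6 and~4.7]{BCW}. One extra
variable allows such mappings to reproduce our divergent example.

\begin{proposition}\label{p:sub}
Let $(x_n)_\nnn$ be as in Proposition~\ref{p:real}, and suppose that the
functions in \eqref{e:G} satisfy $G_n(\bar x)<0$ for every $\nnn$. Then there
is a kernel $\psi$ on $\RR$ such that, for the kernel $F(z,w):=f(z)+\psi(w)$
and for $C_0:=X\times\{0\}$, the sequence $\hat x_n:=(x_n,0)$ is a trajectory
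of a Bregman subgradient projector.
\end{proposition}

\begin{proof}
No $x_n$ equals $\bar x$, so \eqref{e:G}--\eqref{e:run} are available for all
$n$.

\emph{Step 1: parameters.}
Choose recursively $w_0>w_1>\cdots\to0$ with
$w_n(G_n(x_k)+1)\leq w_k\delta_k$ for $k<n$. For $k>n$, we have
$G_n(x_k)\leq0$, and $G_n(x_k)\to G_n(\bar x)<0$ as $k\to+\infty$. Hence there
are $\varepsilon_n\in(0,1]$ such that
\begin{equation}\label{e:eps}
G_n(\bar x)+\varepsilon_n\leq0\quad\text{and}\quad
(\forall k\neq n)\ \ w_n\big(G_n(x_k)+\varepsilon_n\big)\leq w_k\delta_k .
\end{equation}
Take $\bar\lambda_n>0$ so small that $E_n(\bar\lambda_n)>0$ and
$\scal{v_n}{y_n(\lambda)-x_n}\leq\varepsilon_n/2$ for
$0\leq\lambda\leq\bar\lambda_n$. Put
$\kappa_n:=\min\{1/2,\ \varepsilon_n/(4\delta_n),\ E_n(\bar\lambda_n)/w_n\}$.

\emph{Step 2: the kernel.}
Choose $m_n\in(0,\kappa_n]$ with $m_{n+1}\leq\kappa_nm_n/4$, and
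$w_n'\in(w_{n+1},w_n)$ with $w_n-w_n'\leq\kappa_nw_n/2$. Let $\psi(0):=0$, and
let $\psi'$ be the odd function that equals $m_n$ at $w_n$ and $2m_{n+1}$ at
$w_n'$, is affine between consecutive nodes, and has slope $1$ beyond $w_0$.
Then $\psi$ is a supercoercive kernel, and
\[
\psi(w_n)\leq2m_{n+1}w_n+m_n(w_n-w_n')\leq\kappa_nw_nm_n .
\]
It follows that
$w_nm_n/2\leq D_\psi(0,w_n)\leq w_nm_n\leq E_n(\bar\lambda_n)$. So there is
$\lambda_n\in(0,\bar\lambda_n]$ with $E_n(\lambda_n)=D_\psi(0,w_n)$. By the
concavity of $E_n$,
\begin{equation}\label{e:slope}
w_nm_n\leq2E_n(\lambda_n)\leq2\lambda_n\delta_n .
\end{equation}

\emph{Step 3: the cuts.}
Set $\hat y_n:=(y_n(\lambda_n),w_n)$ and
\[
\eta_n:=\lambda_n^{-1}D_F(\hat y_n,\hat x_n),\qquad
\Lambda_n(\hat z):=\lambda_n^{-1}
\scal{\nabla F(\hat y_n)-\nabla F(\hat x_n)}{\hat y_n-\hat z}.
\]
Since $D(y_n(\lambda_n),x_n)\leq\lambda_n\scal{v_n}{y_n(\lambda_n)-x_n}$, we
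get $0<\eta_n\leq\varepsilon_n/2+2\kappa_n\delta_n\leq\varepsilon_n$. By
Fact~\ref{f:basic}(i), $\hat y_n$ is the Bregman projection of $\hat x_n$ onto
$\{\Lambda_n\leq0\}$. By \eqref{e:three},
\[
D_F(\cdot,\hat y_n)-D_F(\cdot,\hat x_n)=\lambda_n(\Lambda_n-\eta_n).
\]
This function vanishes at $\hat x_{n+1}$ by the choice of $\lambda_n$.
Therefore
\begin{equation}\label{e:cut}
\Lambda_n(z,w)=G_n(z)+\eta_n-\frac{m_n}{\lambda_n}w
\quad\text{and}\quad
C_0\cap H(\hat x_n,\hat y_n)=\{G_n\leq0\}\times\{0\}.
\end{equation}

\emph{Step 4: the function $g$.}
Define $g(z,w):=\max\{|w|,\ \sup_nw_n\Lambda_n(z,w)\}$. The sequences $(v_n)$
and $(\delta_n)$ are bounded. By \eqref{e:slope}, the affine functions
$w_n\Lambda_n$ thus have uniformly bounded gradients, and by \eqref{e:eps}
they are nonpositive at $(\bar x,0)$. Hence $g$ is real-valued and convex,
and $(\bar x,0)\in\{g\leq0\}\subseteq C_0$. Again by \eqref{e:eps},
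$g(\hat x_n)=w_n(\delta_n+\eta_n)=w_n\Lambda_n(\hat x_n)$. We may therefore
select $s(\hat x_n):=w_n\nabla\Lambda_n$, and then $Q_s\hat x_n=\hat y_n$.
The conclusion follows from \eqref{e:cut} and \eqref{e:run}.
\end{proof}

\begin{corollary}
For some kernel on $\RR^3$, a Bregman subgradient projector has a trajectory
of infinite reverse length.
\end{corollary}

\begin{proof}
Letting $n\to+\infty$ in \eqref{e:strict} shows that the trajectory of
Theorem~\ref{t:inf} satisfies the hypothesis of Proposition~\ref{p:sub}.
Moreover, $D_F(\hat x_n,\hat x_{n+1})=D(x_n,x_{n+1})$.
\end{proof}

Thus the arguments of $D$ cannot be exchanged in either of the length
estimates of \cite[Theorems~4.3 and~4.8]{BCW}.

\end{document}
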